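# A converse of the Stewart–Todd theorem for the weighted pseudoinverse and its sharp integer form

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed matrix $A$, the weighted pseudoinverse $A_{ML}^{\dagger}$ stays bounded when each of the weights $M^\top M$ and $L^\top L$ ranges over matrices $B^\top DB$, with $B$ fixed and $D$ nonnegative diagonal. This follows from the theorem of Dikin, Stewart and Todd. We prove two converses.

First, let $W$ be positive semidefinite of rank $r$, and let $\chi(W)$ be the supremum of the norms of the $W$-weighted pseudoinverses of integer columns. If $\chi(W)<\infty$, then $W=B^\top DB$ for an integer matrix $B$ whose rows have norm at most $Cr\chi(W)$, where $C$ is an absolute constant. Every such factorization has a row of norm at least $\chi(W)$, and for the 2-norm the factor $r$ has the optimal order.

Second, fix $0<k<m$. A family of positive semidefinite weights on $\mathbb R^m$ has bounded weighted projections onto every $k$-dimensional subspace if and only if all its members have the form $B^\top DB$ with one real matrix $B$.

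We apply these results to weighted pseudoinverses of integer matrices, monotone difference schemes and barrier functions.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times m}$ and $L\in\mathbb R^{p\times n}$. The generalized least squares (GLS) problem

$$\min_{x\in\mathbb R^n}\|Lx\|_2\quad\text{s.t.}\quad\|M(Ax-b)\|_2=\min\tag{1.1}$$

has a unique solution of least 2-norm. It equals $A_{ML}^\dagger b$, where $A_{ML}^\dagger$ is Eldén's weighted pseudoinverse [6]. This matrix depends on $M$ and $L$ only through the *weights* $P=M^\top M$ and $Q=L^\top L$. Li [11] showed that, up to a projector, it is the Moore–Penrose pseudoinverse of an operator between spaces with the inner products $A^\top PA+Q$ and $P$. Least squares theory therefore carries over to (1.1) in norms that depend on the weights. To obtain estimates in a fixed norm, one must know for which weights $\|A_{ML}^\dagger\|_2$ stays bounded.

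The basic result is due to Dikin [5], Stewart [16] and Todd [18]. If $A$ has full column rank, then $(A^\top DA)^{-1}A^\top D$ is bounded over all positive diagonal $D$, however ill conditioned. This fact underlies Vavasis's stable algorithms for equilibrium systems [20] and the interior method of Vavasis and Ye [21]. Forsgren [7] extended it to diagonally dominant weights, and Wei [22] gave formulas for the resulting suprema. Forsgren and Sporre [8] treated nonnegative combinations of finitely many positive semidefinite matrices.

In all these results the weights have the form

$$W=B^\top DB,\qquad B\text{ fixed},\quad D\text{ nonnegative diagonal}.\tag{1.2}$$

We call such a family *polyhedral*. To our knowledge, the literature does not say whether any other family has the same property. Spectral comparison does not decide the question. The matrices

$$W_t=\begin{pmatrix}1&t/2\\ t/2&t^2\end{pmatrix},\qquad 0<t\le1,$$

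lie between $\frac12\operatorname{diag}(1,t^2)$ and $\frac32\operatorname{diag}(1,t^2)$. Yet the weighted pseudoinverse of the column $(0,1)^\top$ is $(1/(2t),\,1)$.

Factorizations (1.2) with an integer matrix $B$ have a separate history. Motzkin and Wasow [13] used them to build monotone difference schemes, and recent constructions rely on lattice reduction [4]. Tropp [19] proved that a positive definite $W$ of order $m$ and condition number $\kappa$ has such a factorization with entries of size $O(\sqrt{m\kappa})$, and that the dependence on $\kappa$ is optimal in the worst case. For an individual matrix this bound can be arbitrarily pessimistic, as diagonal matrices show. It gives nothing for singular matrices.

We show that the two subjects are governed by the same quantity. For a column $a$ with $Wa\ne0$, the weighted pseudoinverse is the row $a^\top W/(a^\top Wa)$. Let $\chi(W)$ be the supremum of its norm over integer columns. Let $\beta(W)$ be the smallest possible maximum row norm of an integer matrix $B$ in (1.2). Our main result is that every positive semidefinite $W\neq0$ satisfies

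$$\chi(W)\le\beta(W)\le C\operatorname{rank}(W)\,\chi(W)\tag{1.3}$$

in every norm, with an absolute constant $C$. For the 2-norm, the linear dependence on the rank cannot be improved. Thus a weight that behaves well on single integer columns must be a diagonal weight composed with a small integer matrix. The proof establishes a transference theorem between a lattice and the Voronoi cell of its dual. It uses the covering bound for stable lattices that follows from [14] and [10].

We also prove the converse for real data. Fix $1\le k<\min\{m,n\}$, and let $P$ and $Q$ range independently over two nonempty families, the first containing a nonzero matrix. Then $A_{ML}^\dagger$ is bounded for each $A$ of rank $k$ if and only if both families are polyhedral. This second result is qualitative, and its proof is elementary.

Section 2 collects the known facts that we need. Section 3 proves (1.3) and its sharpness, and Section 4 treats real data. Applications follow in Section 5 and closing remarks in Section 6.

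We write $\mathbb S_+^m$ for the real symmetric positive semidefinite matrices of order $m$, and $\|x\|_W=(x^\top Wx)^{1/2}$. Null spaces and ranges are $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$, and $\mathcal P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. The submatrix of $F$ with row set $J$ is $F_J$.

## 2. Polyhedral weights and lattices

### 2.1. Polyhedral weights

**Definition 2.1.** A family $\mathcal W\subseteq\mathbb S^m_+$ is *polyhedral* if there are $w_1,\dots,w_N\in\mathbb R^m$ such that every $W\in\mathcal W$ equals $\sum_i d_iw_iw_i^\top$ for some $d_i\ge0$.

Finite unions of polyhedral families are polyhedral. So is the convex cone generated by finitely many positive semidefinite matrices, since each of them is a sum of matrices $ww^\top$.

The next statement is the averaging formula of Ben-Tal and Teboulle [3], adapted to two semidefinite weights.

**Proposition 2.2.** *Let $P=B_1^\top D_1B_1$ and $Q=B_2^\top D_2B_2$ with $D_1,D_2$ nonnegative diagonal, and put*

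$$F=\begin{pmatrix}B_1A\\ B_2\end{pmatrix},\qquad \widehat B=\begin{pmatrix}B_1\\0\end{pmatrix}.$$

*Then $A_{ML}^\dagger$ lies in the convex hull of the matrices $F_J^\dagger\widehat B_J$, where $J$ runs over the sets of linearly independent rows of $F$. The empty set contributes the zero matrix.*

*Proof.* The formula

$$A_{ML}^\dagger=\lim_{\delta\searrow0}(A^\top PA+\delta Q)^\dagger A^\top P$$

is stated in [6] and proved in [11]. With $\Omega=\operatorname{diag}(D_1,\delta D_2)$, the matrix under the limit is $(F^\top\Omega F)^\dagger F^\top\Omega\widehat B$. Deleting the rows of weight zero does not change it, and it vanishes if the remaining rows of $F$ are zero.

Otherwise, let the $l$ columns of $V$ be an orthonormal basis of the remaining row space. The matrix equals $V(V^\top F^\top\Omega FV)^{-1}V^\top F^\top\Omega\widehat B$. By Cramer's rule and the Cauchy–Binet formula, this is an average of the matrices

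$$V(F_JV)^{-1}\widehat B_J=F_J^\dagger\widehat B_J,\qquad |J|=l,\quad\det(F_JV)\neq0,$$

with coefficients proportional to $\det(F_JV)^2\prod_{j\in J}\Omega_{jj}$. The convex hull of a finite set is closed, so it contains the limit. ∎

### 2.2. Lattices

A *lattice* $\Lambda$ in a Euclidean space $E$ is a discrete subgroup that spans $E$. Its dual is $\Lambda^*=\{z\in E:z^\top x\in\mathbb Z\text{ for all }x\in\Lambda\}$. Its covering radius $\mu(\Lambda)$ is the largest distance from a point of $E$ to $\Lambda$. Its Voronoi cell

$$\mathcal V(\Lambda)=\{y\in E:\ 2y^\top x\le\|x\|_2^2\text{ for all }x\in\Lambda\}$$

consists of the points for which the origin is a nearest lattice point. The determinant of a sublattice is its covolume in its own span. A lattice is *stable* if its determinant is 1 and every nonzero sublattice has determinant at least 1.

A *chain* is a sequence $\{0\}=\Lambda_0\subsetneq\dots\subsetneq\Lambda_s=\Lambda$ with $\Lambda_i=\Lambda\cap\operatorname{span}\Lambda_i$. Let $E_i$ be the orthogonal complement of $\operatorname{span}\Lambda_{i-1}$ in $\operatorname{span}\Lambda_i$, and let $\pi_i=\mathcal P_{E_i}$. The *quotients* of the chain are the lattices $\Delta_i=\pi_i\Lambda_i$ in $E_i$. Rounding successively in $E_s,\dots,E_1$ gives

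$$\mu(\Lambda)^2\le\sum_i\mu(\Delta_i)^2.\tag{2.1}$$

Put $E_{\ge i}=E_i\oplus\dots\oplus E_s$. The standard duality between sections and projections shows that $\Lambda^*\cap E_{\ge i}$ is a lattice in $E_{\ge i}$, and that

$$\{0\}\subsetneq\Lambda^*\cap E_{\ge s}\subsetneq\dots\subsetneq\Lambda^*\cap E_{\ge i}\tag{2.2}$$

is a chain with quotients $\Delta_s^*,\dots,\Delta_i^*$.

**Theorem 2.3 (known results).** *There are absolute constants $c_0,c_1>0$ with the following properties.*

1. *Every lattice has a chain, called canonical, and scales $0<\rho_1<\dots<\rho_s$ such that each $\rho_i^{-1}\Delta_i$ is stable. The dual of a stable lattice is stable.*
2. *Every stable lattice of dimension $k$ has covering radius at most $c_0\sqrt k$.*
3. *For every $k\ge1$ there is a lattice $\Gamma=\Gamma^*$ in $\mathbb R^k$ whose nonzero vectors have squared length at least $c_1k$.*

Part (1) goes back to Stuhler [17] and Grayson [9]; see also [14, Section 2]. Regev and Stephens-Davidowitz [14, Section 6] proved (2) with $c_0$ replaced by a constant multiple of the largest isotropic constant in dimensions at most $k$. Klartag and Lehec [10, Theorem 1.2] proved that isotropic constants are uniformly bounded. Part (3) is the Conway–Thompson theorem [12, Chapter II, Section 9].

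## 3. Weighted pseudoinverses of integer columns

Fix a norm $\|\cdot\|$ on $\mathbb R^m$. For $0\ne W\in\mathbb S_+^m$, define

$$\chi(W)=\sup_{a\in\mathbb Z^m,\ Wa\ne0}\frac{\|Wa\|}{a^\top Wa},$$

$$\beta(W)=\inf\Big\{\max_i\|w_i\|:\ W=\sum_{i=1}^N d_iw_iw_i^\top,\ N\geq 1,\ d_i>0,\ w_i\in\mathbb Z^m\Big\}.$$

The infimum of the empty set is $\infty$, and we put $\chi(0)=\beta(0)=0$.

**Theorem 3.1.** *For every norm on $\mathbb R^m$ and every $W\in\mathbb S_+^m$ of rank $r\ge1$,*

$$\chi(W)\le\beta(W)\le Cr\,\chi(W),\qquad C=12c_0^2 .$$

### 3.1. A transference theorem

The upper bound rests on the following statement about lattices.

**Theorem 3.2.** *Every lattice $\Lambda$ in $\mathbb R^r$ contains vectors $x_1,\dots,x_N$ such that $I_r=\sum_id_ix_ix_i^\top$ for some $d_i>0$, and*

$$|x_i^\top y|\le6c_0^2\,r\qquad\text{for all }i\text{ and all }y\in\mathcal V(\Lambda^*).$$

We prepare its proof with three lemmas. The first extends the covering bound to linear images of stable lattices.

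**Lemma 3.3.** *If $\Delta$ is a stable lattice in $E$ and $T$ is an invertible linear map of $E$, then $\mu(T\Delta)\le c_0\|T\|_F$.*

*Proof.* Let $k=\dim E$. List the scales of the canonical chain of $T\Delta$ as $\tau_1\le\dots\le\tau_k$, each repeated according to the dimension of its quotient. By (2.1) and Theorem 2.3(2),

$$\mu(T\Delta)^2\le c_0^2\sum_i\tau_i^2.$$

Let $\sigma_1\le\dots\le\sigma_k$ be the singular values of $T$. If a member $T\Delta'$ of the chain has rank $l\geq1$, then

$$\tau_1\cdots\tau_l=\det(T\Delta')\ge\sigma_1\cdots\sigma_l\det\Delta'\ge\sigma_1\cdots\sigma_l,$$

with equality for $l=k$. Between the ranks of consecutive members, $l\mapsto\sum_{i\le l}\log\tau_i$ is affine, while $l\mapsto\sum_{i\le l}\log\sigma_i$ is convex. Both vanish at $l=0$. Hence $\tau_1\cdots\tau_l\ge\sigma_1\cdots\sigma_l$ for every $l$.

This says that $(\log\sigma_i)$ majorizes $(\log\tau_i)$. Convexity of $t\mapsto e^{2t}$ gives $\sum\tau_i^2\le\sum\sigma_i^2$. ∎

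The second lemma provides unbiased rounding whose error is small in a prescribed quadratic form.

**Lemma 3.4.** *Let $\rho^{-1}\Delta$ be a stable lattice in $E$, let $Z$ be symmetric positive definite on $E$, and let $t\in E$. There is a random vector $e$ with finitely many values such that $\mathbb Ee=0$ and, for every outcome,*

$$t+e\in\Delta,\qquad e^\top Ze\le4c_0^2\rho^2\operatorname{tr}Z .$$

*Proof.* Put $\Gamma=Z^{1/2}\Delta$, $t'=Z^{1/2}t$ and $\mu=\mu(\Gamma)$. Lemma 3.3 gives $\mu^2\le c_0^2\rho^2\operatorname{tr}Z$. Let $Y$ be the finite set of points of $\Gamma$ within distance $2\mu$ of $t'$.

For every unit vector $u$, the closed ball with center $t'+\mu u$ and radius $\mu$ contains a point $z\in\Gamma$. This point belongs to $Y$ and satisfies $u^\top(z-t')\ge0$. No hyperplane therefore separates $t'$ strictly from $Y$, so $t'\in\operatorname{conv}Y$. Take a random $z\in Y$ with mean $t'$ and set $e=Z^{-1/2}(z-t')$. ∎

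Now fix a lattice $\Lambda$ in $\mathbb R^r$ with its canonical chain, and set $\Theta=\sum_i\rho_i\pi_i$.

**Lemma 3.5.** *Every $y\in\mathcal V(\Lambda^*)$ satisfies $\|\Theta y\|_2\le c_0\sqrt r$.*

*Proof.* The projection of $y$ onto $E_{\ge i}$ has the same inner products as $y$ with vectors of $E_{\ge i}$. It therefore lies in $\mathcal V(\Lambda^*\cap E_{\ge i})$, and its length is at most $\mu(\Lambda^*\cap E_{\ge i})$. Each $\rho_j\Delta_j^*$ is stable, so (2.1), (2.2) and Theorem 2.3(2) give

$$\sum_{j\ge i}\|\pi_jy\|_2^2\le c_0^2\sum_{j\ge i}\rho_j^{-2}\dim E_j .$$

Multiply by $\rho_i^2-\rho_{i-1}^2>0$, where $\rho_0=0$, and sum over $i$. The result is $\sum_j\rho_j^2\|\pi_jy\|_2^2\le c_0^2r$. ∎

The next proof combines conic separation with randomized rounding, as in Tropp's argument [19]. The rounding proceeds along a chain, in the manner of Babai's nearest plane method [1]. To avoid a condition number, we adapt the rounding to the separating matrix and use the ordering of the scales.

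*Proof of Theorem 3.2.* Consider the finite set

$$X=\{x\in\Lambda:\ \|\Theta^{-1}x\|_2\le6c_0\sqrt r\}.$$

By Lemma 3.5 and the Cauchy–Schwarz inequality, $|x^\top y|\le6c_0^2r$ for $x\in X$ and $y\in\mathcal V(\Lambda^*)$. It remains to show that $I_r$ lies in the convex cone generated by $\{xx^\top:x\in X\}$. If it does not, Farkas' lemma gives a symmetric $H$ with

$$\operatorname{tr}H<0,\qquad x^\top Hx\ge0\quad\text{for all }x\in X.\tag{3.1}$$

Step 1: choose the quadratic forms. Let $H_i$ be the operator $\pi_iH\pi_i$ on $E_i$, and let $H_i^+$ be its positive part. The operators $H_i$ have $r$ eigenvalues in total, and their sum is $\operatorname{tr}H<0$. Let $-\nu<0$ be the smallest of them, with unit eigenvector $u\in E_j$. The negative eigenvalues sum to at least $-r\nu$, so $\sum_i\operatorname{tr}H_i^+\le r\nu$. The operators $Z_i=I+H_i^+/\nu$ on $E_i$ therefore satisfy

$$I\preceq Z_i,\qquad H_i\preceq\nu Z_i,\qquad\sum_i\operatorname{tr}Z_i\le2r.\tag{3.2}$$

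Step 2: round a multiple of $u$. Put $t=t_j=3c_0\sqrt r\,\rho_ju$. For $i=j,j-1,\dots,1$, suppose that $t_i\in\operatorname{span}\Lambda_i$ has been constructed. Conditionally on the earlier choices, apply Lemma 3.4 to $\Delta_i$, $Z_i$ and $\pi_it_i$. This gives $e_i\in E_i$ with conditional mean zero and

$$\pi_it_i+e_i\in\Delta_i,\qquad e_i^\top Z_ie_i\le4c_0^2\rho_i^2\operatorname{tr}Z_i.\tag{3.3}$$

Choose $z_i\in\Lambda_i$ with $\pi_iz_i=\pi_it_i+e_i$, and put $t_{i-1}=t_i+e_i-z_i\in\operatorname{span}\Lambda_{i-1}$. Since $t_0=0$,

$$x:=t+\sum_{i\le j}e_i=\sum_{i\le j}z_i\in\Lambda .$$

By (3.2) and (3.3), every outcome satisfies

$$\|\Theta^{-1}x\|_2\le3c_0\sqrt r+\Big(\sum_{i\le j}\rho_i^{-2}\|e_i\|_2^2\Big)^{1/2}\le(3+\sqrt8)\,c_0\sqrt r .$$

Thus $x\in X$ for every outcome.

Step 3: take the expectation. Each $e_i$ has mean zero given the errors chosen before it, so all cross terms in $\mathbb E\,x^\top Hx$ vanish. Using (3.2), (3.3) and $\rho_i\le\rho_j$ for $i\le j$, we obtain

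$$\mathbb E\,x^\top Hx=t^\top Ht+\sum_{i\le j}\mathbb E\,e_i^\top H_ie_i\le-9c_0^2r\rho_j^2\nu+8c_0^2r\rho_j^2\nu<0 .$$

This contradicts (3.1). ∎

*Proof of Theorem 3.1.* Suppose that $W=\sum d_iw_iw_i^\top$ with $d_i>0$ and $w_i\in\mathbb Z^m$. For $a\in\mathbb Z^m$, each $w_i^\top a$ is an integer, so $|w_i^\top a|\le(w_i^\top a)^2$. Hence

$$\|Wa\|\le\sum_id_i|w_i^\top a|\,\|w_i\|\le\max_i\|w_i\|\cdot a^\top Wa ,$$

which proves $\chi(W)\le\beta(W)$.

For the upper bound we may assume $\chi:=\chi(W)<\infty$. Write $W=M^\top M$ with $M\in\mathbb R^{r\times m}$. Every $z=Ma$ with $a\in\mathbb Z^m$ satisfies

$$\|M^\top z\|\le\chi\|z\|_2^2.\tag{3.4}$$

Since $M^\top$ is injective, the nonzero vectors $z$ are bounded away from the origin. Thus $M\mathbb Z^m$ is a lattice in $\mathbb R^r$. Let $\Lambda$ be its dual, so that

$$\Lambda=\{x\in\mathbb R^r:M^\top x\in\mathbb Z^m\},\qquad\Lambda^*=M\mathbb Z^m .$$

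Take $x_i$ and $d_i$ from Theorem 3.2 and put $w_i=M^\top x_i\in\mathbb Z^m$. Then $W=\sum d_iw_iw_i^\top$.

Let $v\in\mathbb R^m$ have norm 1 in the norm dual to $\|\cdot\|$, and put $y=Mv/(2\chi)$. By (3.4), $2y^\top z\le\|z\|_2^2$ for all $z\in\Lambda^*$. So $y\in\mathcal V(\Lambda^*)$, and

$$v^\top w_i=2\chi\,y^\top x_i\le12c_0^2r\chi .$$

Taking the supremum over $v$ gives $\|w_i\|\le Cr\chi$. ∎

**Remark 3.6.** The deep part of Theorem 2.3 is needed only for the optimal order. The dual of a stable lattice has no nonzero vector shorter than 1. Banaszczyk's transference inequality [2] then bounds the covering radius of a stable lattice of dimension $k$ by $k/2$. We may therefore replace $c_0$ by $\sqrt r/2$ throughout, which gives the explicit bound $\beta(W)\le3r^2\chi(W)$.

### 3.2. Sharpness

**Theorem 3.7.** *For every $m\ge2$ there is a positive definite $W$ of order $m$ such that, in the 2-norm, $\beta(W)\ge\frac{c_1}{4}\,m\,\chi(W)$.*

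*Proof.* Let $k=m-1$, take $\Gamma$ from Theorem 2.3(3), and let $\lambda$ be the length of its shortest nonzero vector. After an orthogonal transformation, $\Gamma=U\mathbb Z^k$ with $U$ upper triangular. Put $Y=\operatorname{diag}(1,U)$. The lattice $\Lambda=\mathbb Z\oplus\Gamma=Y\mathbb Z^m$ is self-dual, so its nonzero vectors have length at least 1. Write vectors as $x=(x_0,x')\in\mathbb R\times\mathbb R^k$.

For $t>0$, define

$$T_t=I_m+\begin{pmatrix}0_{k\times1}&\lfloor tU\rfloor\\0&0_{1\times k}\end{pmatrix},\qquad N_t=T_tY^{-1},\qquad W_t=N_tN_t^\top,$$

where the floor is taken entrywise. The integer matrix $T_t$ is unit upper triangular. Hence $N_t\Lambda=\mathbb Z^m$ and $N_t^\top\mathbb Z^m=\Lambda^*=\Lambda$. As $t\to\infty$, the map $N_t/t$ converges to $x\mapsto(x',0)$. Thus there are $\varepsilon_t\to0$ with

$$\big|\,t^{-1}\|N_tx\|_2-\|x'\|_2\big|\le\varepsilon_t\|x\|_2\qquad\text{for all }x.\tag{3.5}$$

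Let $0\ne a\in\mathbb Z^m$ and $z=N_t^\top a\in\Lambda$. Either $z'=0$ or $\|z'\|_2\ge\lambda$. In both cases (3.5) gives

$$\frac{\|W_ta\|_2}{a^\top W_ta}=\frac{\|N_tz\|_2}{\|z\|_2^2}\le t(\lambda^{-1}+\varepsilon_t).$$

Now let $W_t=\sum d_iw_iw_i^\top$ with $d_i>0$ and nonzero $w_i\in\mathbb Z^m$. The vectors $x_i=N_t^{-1}w_i\in\Lambda$ satisfy $\sum d_ix_ix_i^\top=I_m$, so

$$\sum_id_i\big(\|x_i'\|_2^2-x_{i,0}^2\big)=k-1\ge0 .$$

Some $i$ therefore has $\|x_i'\|_2\ge|x_{i,0}|$. For this $i$ we have $x_i'\neq0$ and $\|x_i\|_2\le\sqrt2\|x_i'\|_2$. For large $t$, (3.5) yields $\|w_i\|_2\ge t(1-\sqrt2\varepsilon_t)\lambda$. Consequently

$$\liminf_{t\to\infty}\frac{\beta(W_t)}{\chi(W_t)}\ge\lambda^2\ge c_1(m-1)\ge\frac{c_1m}2 ,$$

and any sufficiently large $t$ proves the theorem. ∎

## 4. Weighted pseudoinverses of real matrices

For real data, the bound may depend on the matrix in an arbitrary way, and the vectors $w_i$ may have irrational directions. A different argument is needed.

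**Definition 4.1.** A *$W$-nearest point* to $b$ in a subspace $\mathcal S$ is a minimizer of $\|b-s\|_W$ over $s\in\mathcal S$. A family $\mathcal W\subseteq\mathbb S^m_+$ is *$k$-bounded* if, for every $k$-dimensional $\mathcal S$ and every $b\in\mathbb R^m$, one can choose $W$-nearest points $s_W$ with $\sup_{W\in\mathcal W}\|s_W\|_2<\infty$.

For positive definite weights, this says that the $W$-orthogonal projectors onto each such $\mathcal S$ form a bounded set. We treat single columns first, then hyperplanes, and then all dimensions.

**Lemma 4.2.** *A family $\mathcal W\subseteq\mathbb S_+^m$ is polyhedral if and only if for every $a\in\mathbb R^m$ there is $\gamma_a<\infty$ such that*

$$\|Wa\|_2\le\gamma_a\,a^\top Wa\qquad\text{for all }W\in\mathcal W.\tag{4.1}$$

*Proof.* If $W=\sum d_iw_iw_i^\top$, then (4.1) holds with $\gamma_a$ equal to the largest ratio $\|w_i\|_2/|w_i^\top a|$ with nonzero denominator. If there is no such ratio, then $Wa=0$.

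We prove the converse by induction on $m$. The case $m=1$ is trivial. Scale the nonzero members of $\mathcal W$ to trace 1, and let $\mathcal K$ be the closure of the resulting set. It is compact and satisfies (4.1). It suffices to show that each $W_0\in\mathcal K$ has a polyhedral neighborhood in $\mathcal K$.

A positive definite matrix lies in the interior of a polytope with positive definite vertices, so it has a polyhedral neighborhood among all symmetric matrices. We may thus assume $\mathcal N:=\mathcal N(W_0)\ne\{0\}$. In orthonormal coordinates for $\mathcal N^\perp\oplus\mathcal N$, write

$$W=\begin{pmatrix}W_{11}&W_{12}\\W_{12}^\top&W_{22}\end{pmatrix},\qquad W\in\mathcal K .$$

Step 1: represent $W_{22}$. These blocks satisfy (4.1) on $\mathcal N$, and $\dim\mathcal N<m$. By induction there are fixed unit vectors $w_1,\dots,w_N\in\mathcal N$ with $W_{22}=\sum d_iw_iw_i^\top$, where $d_i=d_i(W)\ge0$. Adding vectors if necessary, we assume that they span $\mathcal N$.

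Step 2: represent $W_{12}$ with the same coefficients. The hyperplanes $w_i^\perp$ divide $\mathcal N$ into finitely many closed polyhedral cones. Choose finitely many unit vectors generating each cone. Applying (4.1) to these vectors gives one constant $\gamma>0$ such that, for each generator $a$ and each $W\in\mathcal K$,

$$\|W_{12}a\|_\infty\le\gamma\sum_id_i(w_i^\top a)^2\le\gamma\sum_id_i|w_i^\top a| .$$

The last expression is linear in $a$ on each cone, and the first is sublinear. Hence

$$\|W_{12}a\|_\infty\le\gamma\sum_id_i|w_i^\top a|\qquad\text{for all }a\in\mathcal N .$$

The right side is the support function of the compact convex set $\{\sum_i\xi_id_iw_i:|\xi_i|\le\gamma\}$. Each row of $W_{12}$ therefore belongs to this set. Equivalently,

$$W_{12}=\sum_id_ig_iw_i^\top,\qquad\|g_i\|_\infty\le\gamma .$$

Step 3: absorb the remainder. Write $g_i=\sum_v\theta_{iv}v$ as a convex combination of the vertices $v$ of the cube $\{\|g\|_\infty\le\gamma\}$. Then

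$$W=\sum_{i,v}d_i\theta_{iv}\begin{pmatrix}v\\w_i\end{pmatrix}\begin{pmatrix}v\\w_i\end{pmatrix}^{\!\top}+\begin{pmatrix}R&0\\0&0\end{pmatrix},\qquad R=W_{11}-\sum_{i,v}d_i\theta_{iv}vv^\top .$$

The vectors in the first sum come from a finite set independent of $W$. As $W\to W_0$, we have $\sum_id_i=\operatorname{tr}W_{22}\to0$. So $R$ tends to the positive definite matrix $(W_0)_{11}$. For $W$ near $W_0$, it lies in a fixed polyhedral neighborhood of that matrix. This completes the induction. ∎

**Lemma 4.3.** *If $m\ge2$, every $(m-1)$-bounded family $\mathcal W\subseteq\mathbb S^m_+$ is polyhedral.*

*Proof.* For $c\ne0$, apply Definition 4.1 with $\mathcal S=c^\perp$ and $b=c/\|c\|_2^2$. The vectors $x_W=b-s_W$ are bounded and solve

$$\min x^\top Wx\quad\text{s.t.}\quad c^\top x=1.\tag{4.2}$$

Step 1: only finitely many null spaces occur. Otherwise, compactness of the Grassmannians gives $W_j\in\mathcal W$ whose null spaces $\mathcal N_j$ have a common dimension and converge to a subspace $\mathcal N$, with $\mathcal N_j\ne\mathcal N$ for all $j$. A finite-dimensional real vector space is not a countable union of proper subspaces. So there is $c\in\mathcal N^\perp$ that lies in no $\mathcal N_j^\perp$.

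For this $c$ and $W=W_j$, the minimum in (4.2) is zero, and hence $x_{W_j}\in\mathcal N_j$. Then $1\le\|\mathcal P_{\mathcal N_j}c\|_2\|x_{W_j}\|_2$. Since $\mathcal P_{\mathcal N_j}c\to0$, this contradicts boundedness.

Step 2: invert the weights. By Step 1 we may assume that all $W\in\mathcal W$ have the same range $\mathcal U$, of dimension $r\ge1$. Let $\widetilde W$ be the restriction of $W$ to $\mathcal U$, written in an orthonormal basis. For $0\ne c\in\mathcal U$, problem (4.2) gives

$$\mathcal P_{\mathcal U}x_W=\frac{\widetilde W^{-1}c}{c^\top\widetilde W^{-1}c}.$$

The matrices $\widetilde W^{-1}$ thus satisfy (4.1). By Lemma 4.2, $\widetilde W^{-1}=B^\top DB$ with $B$ fixed and $D=\operatorname{diag}(d_i)\succeq0$. The Cauchy–Binet formula gives

$$\det(\widetilde W^{-1})\,v^\top\widetilde Wv=\det(\widetilde W^{-1}+vv^\top)-\det(\widetilde W^{-1})=\sum_{|J|=r-1}\Big(\prod_{j\in J}d_j\Big)\det\begin{pmatrix}B_J\\v^\top\end{pmatrix}^{2}.$$

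The determinants on the right are fixed linear functions of $v$. Hence $\mathcal W$ is polyhedral. ∎

**Theorem 4.4.** *Let $1\le k\le m-1$. A family $\mathcal W\subseteq\mathbb S_+^m$ is $k$-bounded if and only if it is polyhedral.*

*Proof.* If $W=M^\top M$, then $AA_{MI}^\dagger b$ is a $W$-nearest point to $b$ in $\mathcal R(A)$. So polyhedral families are $k$-bounded by Proposition 2.2.

Conversely, let $\mathcal W$ be $k$-bounded, and fix $a,v\in\mathbb R^m$. Choose a subspace $\mathcal T$ of dimension $k+1$ containing both vectors. The restrictions to $\mathcal T$ of the quadratic forms in $\mathcal W$ form a $k$-bounded family. This family is polyhedral by Lemma 4.3, so it satisfies (4.1). In particular, $|v^\top Wa|\le\gamma\,a^\top Wa$ with $\gamma$ independent of $W$. Letting $v$ run through a basis of $\mathbb R^m$ proves (4.1) for $\mathcal W$, and Lemma 4.2 applies. ∎

We can now treat both weights of the GLS problem.

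**Theorem 4.5.** *Let $\mathcal W_1\subseteq\mathbb S_+^m$ contain a nonzero matrix, let $\mathcal W_2\subseteq\mathbb S_+^n$ be nonempty, and put*

$$\Phi(A)=\sup\{\|A_{ML}^\dagger\|_2:\ M^\top M\in\mathcal W_1,\ L^\top L\in\mathcal W_2\}.$$

1. *If both families are polyhedral, then $\Phi(A)<\infty$ for every $A\in\mathbb R^{m\times n}$.*
2. *Let $1\le k\le\min\{m,n\}$, and suppose that $\Phi(A)<\infty$ for every $A$ of rank $k$. If $k<m$, then $\mathcal W_1$ is polyhedral. If $k<n$, then $\mathcal W_2$ is polyhedral.*

*Proof.* Part (1) follows from Proposition 2.2.

For (2), the vector $AA_{ML}^\dagger b$ is a $P$-nearest point to $b$ in $\mathcal R(A)$, and $\mathcal R(A)$ can be any subspace of dimension $k$. So $\mathcal W_1$ is $k$-bounded, and Theorem 4.4 applies if $k<m$.

Now let $k<n$. Fix $M\ne0$ with $M^\top M\in\mathcal W_1$, and put $l=\min\{k,\operatorname{rank}M\}$. Choose independent $u_1,\dots,u_k\in\mathbb R^m$ such that $Mu_1,\dots,Mu_l$ are independent and $Mu_i=0$ for $i>l$. Given $\mathcal S\subset\mathbb R^n$ of dimension $n-l$, choose independent $v_1,\dots,v_k\in\mathbb R^n$ whose first $l$ members span $\mathcal S^\perp$. Then $A=\sum_iu_iv_i^\top$ has rank $k$, and $\mathcal N(MA)=\mathcal S$.

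For any $z\in\mathbb R^n$, the vector $A_{ML}^\dagger Az$ minimizes $\|x\|_Q$ over $z+\mathcal S$. Therefore $z-A_{ML}^\dagger Az$ is a $Q$-nearest point to $z$ in $\mathcal S$, and it is bounded over $Q\in\mathcal W_2$. Thus $\mathcal W_2$ is $(n-l)$-bounded. Since $1\le n-l\le n-1$, Theorem 4.4 applies. ∎

## 5. Applications

**Application 1: integer matrices.** Single columns control the weighted pseudoinverses of all integer matrices. Here $\chi$ refers to the 2-norm.

**Corollary 5.1.** *Suppose that $R=\max\{1,\ Cm\chi(P),\ Cn\chi(Q)\}$ is finite. Then every nonzero $A\in\mathbb Z^{m\times n}$ satisfies*

$$\|A_{ML}^\dagger\|_2\le nR^n\|A\|_2^{n-1}.$$

*Proof.* By Theorem 3.1, we can apply Proposition 2.2 with integer matrices $B_1,B_2$ whose rows have norm at most $R$. Since $\|A\|_2\ge1$, the rows of $F$ have norm at most $R\|A\|_2$.

If $F_J$ has $l\ge1$ independent rows, then $l\le n$ and $\det(F_JF_J^\top)$ is a positive integer. Cramer's rule and Hadamard's inequality give

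$$\|F_J^\dagger\|_2^2\le\operatorname{tr}\big((F_JF_J^\top)^{-1}\big)\le l\,(R\|A\|_2)^{2(l-1)} .$$

Together with $\|\widehat B_J\|_2\le\sqrt l\,R$, this proves the bound. ∎

The exponent of $R$ cannot be lowered in general. Let $m=n+1$ and $L=I_n$, and let $A$ consist of the first $n$ columns of $I_m$. Let $M\in\mathbb Z^{n\times m}$ have entries $M_{ii}=1$ and $M_{i,i+1}=-h$, with zeros elsewhere, where $h$ is a positive integer. Then $\chi(P)\le\sqrt{1+h^2}$, while $A_{ML}^\dagger=(MA)^{-1}M$ has $(1,m)$ entry $-h^n$.

**Application 2: monotone difference schemes.** For a finite stencil $S\subset\mathbb Z^m$, the expression

$$\sum_{w\in S}d_w\,\frac{u(x+hw)-2u(x)+u(x-hw)}{h^2},\qquad d_w\ge0,$$

is consistent with $\operatorname{tr}(W\nabla^2u)$ exactly when $W=\sum_{w}d_www^\top$. We say that $S$ *supports* a family if each member has such coefficients. The radius of $S$ is $\max_{w\in S}\|w\|$, in any fixed norm.

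**Corollary 5.2.** *A nonempty family $\mathcal W\subseteq\mathbb S_+^m$ is supported by a finite stencil if and only if $\chi_*=\sup_{W\in\mathcal W}\chi(W)$ is finite. In that case the least radius of such a stencil lies between $\chi_*$ and $Cm\chi_*$.*

*Proof.* The lower bound follows from $\chi\le\beta$. For the upper bound, take all integer vectors of norm at most $Cm\chi_*$ and use Theorem 3.1. ∎

No uniform ellipticity is assumed. If $W$ is positive definite with condition number $\kappa$, then $\chi(W)\le\sqrt\kappa$ in the 2-norm. Indeed, $\|Wa\|_2\le\lambda_{\max}^{1/2}\|a\|_W$, and $\|a\|_W\ge\lambda_{\min}^{1/2}$ for nonzero integer $a$. We thus recover the Euclidean radius $O(m\sqrt\kappa)$ implied by Tropp's entrywise bound [19].

**Application 3: barrier functions.** The Newton steps of an interior method involve projections weighted by the Hessian of a barrier. For the logarithmic barrier of a polyhedron, these Hessians have the form (1.2). On any other domain, no barrier keeps all such projections bounded.

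**Corollary 5.3.** *Let $f$ be a convex $C^2$ function on a nonempty open convex set $\Omega\subseteq\mathbb R^m$, with $\|\nabla f(x)\|_2\to\infty$ whenever $x$ tends to a boundary point. If $\{\nabla^2f(x):x\in\Omega\}$ is $k$-bounded for some $1\le k\le m-1$, then $\overline\Omega$ is a polyhedron.*

*Proof.* By Theorem 4.4, the Hessians are nonnegative combinations of finitely many nonzero matrices $w_iw_i^\top$. A closed convex set with interior is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique [15, Theorem 18.8]. It therefore suffices to show that the outer unit normal $u$ at such a point $p$ is parallel to some $w_i$.

Suppose it is not. Then there is $h\in u^\perp$ with $w_i^\top h\ne0$ for all $i$. For small $\varepsilon>0$, the vectors $h_\pm=h\pm\varepsilon u$ satisfy $(w_i^\top h_+)(w_i^\top h_-)>0$ for all $i$. Hence $h_-^\top\nabla^2f(x)h_+\ge0$ throughout $\Omega$.

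The tangent cone at $p$ is a half-space and $u^\top h_+>0$, so $x_s=p-sh_+\in\Omega$ for small $s>0$. The function $s\mapsto h_-^\top\nabla f(x_s)$ is nonincreasing. It is therefore bounded below as $s\searrow0$.

On the other hand, monotonicity of $\nabla f$ shows that every limit point of $\nabla f(x_s)/\|\nabla f(x_s)\|_2$ is an outer unit normal at $p$, and so equals $u$. Since $u^\top h_-<0$, it follows that $h_-^\top\nabla f(x_s)\to-\infty$, a contradiction. ∎

## 6. Conclusion

The representation $W=B^\top DB$, long used as a sufficient condition for bounded weighted pseudoinverses, is also necessary when boundedness is required for every matrix of a fixed nontrivial rank. For integer data, the weighted pseudoinverses of single columns determine the size of the smallest integer $B$ to within a factor $O(\operatorname{rank}W)$, and this order is optimal in the 2-norm.

These are structural results. The proof of Theorem 3.1 does not provide an efficient algorithm for finding $B$, and Theorem 4.4 gives no bound on its number of rows.
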